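# TRV: Optimal Call Complexity for Lossless Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding samples exactly from a target language model $Q$ by checking, in parallel, continuations proposed by a cheap draft model $P$. We determine how many target calls this requires. With one draft of unrestricted length per call, the minimum over all lossless decoders, including those that carry state between calls, equals the expected maximum under $P$ of the trajectory likelihood ratio. For $K$ drafts we propose Trajectory-level Record Verification (TRV), which is within a factor $7$ of the best decoder for every pair of models, every $K$, and every draft length. With unrestricted length it uses at most $(1+o(1))D/H_K$ calls as $D=\mathrm{KL}(Q\|P)$ grows, where $H_K$ is the $K$-th harmonic number. In the worst case, no exact sampler that scores $K$ strings per call has a better leading constant, however it chooses them. If a call may score $n$ new prefixes and the divergence per token is $\kappa\le1/8$, the optimal worst-case number of tokens per call is $(1+o(1))\log(n\kappa)/\kappa$ as $n\kappa$ grows.

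## 1 Introduction

Speculative decoding accelerates a language model without changing its output distribution (Leviathan et al., 2023; Chen et al., 2023). A draft model proposes continuations, one target call scores all of their prefixes, and a verification rule decides how much to keep. The main cost is the number of sequential target calls.

Existing optimality results cover restricted classes of rules. Token verification is optimal among token-by-token rejection rules (Yin et al., 2024). Block verification improves on it and is optimal among single-draft rules that keep no state between rounds (Sun et al., 2025). Sun et al. also exhibit a stateful rule that accepts more tokens in one round, and they compare the two over many rounds only empirically. For several drafts, the exact optimality results we know concern one token or one round. This leaves open what the least total cost is, which discrepancy between the models governs it, and how much additional drafts can save.

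We approach these questions with an idea from the analysis of TIC-GRPO (Pang et al., 2025). Capping the likelihood ratio of a whole trajectory leaves one copy of that ratio available for a change of measure. Martingale arguments then replace the term-by-term bounds forced by token-level caps. Applied to block verification, this change of measure shows that a round is a *target* sample, stopped when its log-likelihood ratio first exceeds an independent exponential level. Our decoder, TRV, recovers this level for each of $K$ drafts and keeps the draft with the highest level.

The highest level has mean $H_K=\sum_{k\le K}1/k$, so each call pays for about $H_K$ nats of divergence. Conversely, the likelihood ratio is a martingale along each draft, which limits the expected gain in its logarithm over $K$ drafts to $H_K$. For one draft, a covering argument removes all slack and gives the exact optimum.

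**Contributions.** We give the exact optimal cost for one draft of unrestricted length, and prove that block verification attains it even against stateful decoders. For drafts of length one we give a different exactly optimal decoder, which can strictly beat block verification. We prove that TRV is optimal up to a universal constant on every instance. Finally, we determine the leading worst-case cost among all exact samplers, under a limit on either the strings or the new prefixes in a call.

**Related work.** The single-draft step of TRV is the block verification rule of Sun et al. (2025); Hu and Huang (2024) also verify at the sequence level. Multi-draft decoding was developed by Sun et al. (2023) and Miao et al. (2024). Khisti et al. (2025) and Hu et al. (2025) study its optimal one-token acceptance probability. Weng et al. (2025) verify trees using sequence probabilities. Thomas and Pal (2026) describe one round by a linear program and give a greedy multi-path rule. Sharma (2026) gives KL-based certificates for greedy and relaxed acceptance.

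Speedup bounds that are logarithmic in the draft budget appear in Kobus and Gündüz (2025), through channel simulation, and in Pankratov and Alistarh (2025), for deterministic drafting. Those bounds are expressed through entropies. Ours depend on the divergence between the models and hold for every exact sampler. Anari et al. (2025) use sequence-level speculation for any-order and diffusion models. Chatterjee and Diaconis (2018) show that importance sampling typically needs about $e^D$ proposals, a one-round counterpart of our rate.

Several ingredients come from martingale theory. The ratio of a martingale to its running maximum is studied by Nikeghbali and Yor (2006). Kardaras (2015) turns random times into randomized stopping times by a change of measure. Our comparison of a maximum with KL divergence is a form of Doob's $L\log L$ inequality due to Harremoës (2008).

## 2 Preliminaries and speculative decoding

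### 2.1 Sampling setup

Fix a prompt, a finite vocabulary $\mathcal V$, and a horizon $T$. The draft and target have strictly positive next-token probabilities $p(\cdot\mid x)$ and $q(\cdot\mid x)$, and prefix probabilities $P(x)$ and $Q(x)$. Define
$$
Z(x)=\frac{Q(x)}{P(x)},\qquad Z_t=Z(y_{\le t}),\qquad D=\mathbb E_Q\log Z_T .
$$
Logarithms are natural. Under $P$, the process $Z_t$ is a martingale with $Z_0=1$.

A *call* submits strings of length less than $T$ and returns $q(\cdot\mid x)$ for every prefix $x$ of them. A *sampler* is any randomized algorithm that knows $P$, accesses $Q$ only through calls, and halts almost surely with an output of law $Q$. We write $N$ for the number of calls. Use of the draft model is free.

### 2.2 Review of speculative decoding

A *$(K,\gamma)$-decoder* maintains a committed prefix $y_{\le s}$ and arbitrary memory. While $s<T$, it performs the following round:

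1. Draw $K$ fresh independent continuations from $P(\cdot\mid y_{\le s})$, each of length $\min\{\gamma,T-1-s\}$.
2. Make one call.
3. Commit a possibly empty prefix of one draft, followed by at most one arbitrary token.

The decoder is *lossless* if its output has law $Q$. Let $N^*_{K,\gamma}$ be the infimum of $\mathbb EN$ over lossless decoders. In this infimum the decoder may be tailored to $(P,Q)$, so it knows the entire target. We write $\gamma=\infty$ when $\gamma\ge T-1$.

Token verification accepts successive tokens with probability $\min\{1,q/p\}$ and corrects the first rejection. Its expected number of rejections is a sum of one-step total variation distances (Yin et al., 2024). In our notation, for $K=1$ and $\gamma=\infty$,
$$
\mathbb EN_{\rm token}=1+\mathbb E_P\sum_{t=1}^{T-1}(Z_t-Z_{t-1})_+ . \tag{1}
$$

## 3 Trajectory-level record verification (TRV)

TRV turns each draft into a candidate continuation, assigns a level to each candidate, and compares the levels.

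**Blocks.** Let $B=\lceil T/(\gamma+1)\rceil$, with $B=1$ for $\gamma=\infty$. Set $t_0=0$, $t_b=b(\gamma+1)$ for $0<b<B$, and $t_B=T$. Block $b$ consists of positions $t_b,\dots,e_b$, where $e_b=t_{b+1}-1$. A round starting at position $s$ in block $b$ uses only the first $\ell=e_b-s$ tokens of each draft.

**Capped trajectory weight.** For one draft, let $p_j,q_j$ be the next-token laws after its first $j$ tokens, and put
$$
z_j=\frac{Z_{s+j}}{Z_s},\qquad m_j=\max_{0\le i\le j}z_i,\qquad w_j=\frac{z_j}{m_j}.
$$
Thus $w_0=1$ and $w_{j+1}=\min\{1,w_jz_{j+1}/z_j\}$.

**Candidate.** This step follows Sun et al. (2025). For $j<\ell$, set
$$
r_j=\sum_{v\in\mathcal V}\big(w_jq_j(v)-p_j(v)\big)_+,\qquad h_j=\frac{r_j}{r_j+1-w_j},
$$
with $0/0=1$, and set $h_\ell=w_\ell$. Toss independent coins with success probabilities $h_0,\dots,h_\ell$. Let $\tau$ be the last success, which exists because $h_0=1$.

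The candidate consists of the first $\tau$ draft tokens and one more token. That token is drawn proportionally to $(w_\tau q_\tau-p_\tau)_+$ if $\tau<\ell$, and from $q_\ell$ if $\tau=\ell$.

**Level.** Now compute the maxima $m_j$ along the *candidate*. Draw $U$ uniformly from
$$
(1/m_{\tau+1},\,1/m_\tau]\quad\text{if }\tau<\ell,\qquad (0,\,1/m_\ell]\quad\text{if }\tau=\ell. \tag{2}
$$
The candidate's level is $L=-\log U$.

**TRV update.** Process the $K$ drafts independently and commit the candidate with the highest level. A round uses only probabilities returned by its call and takes $O(K(\ell+1)|\mathcal V|)$ arithmetic operations. For $K=1$ and $\gamma=\infty$, TRV is block verification.

## 4 Record analysis and martingale structure

### 4.1 Change of measure and stopping levels

A draft prefix is accepted with probability $w_j=z_j/m_j$. The factor $z_j$ changes its law from $P$ to $Q$. The remaining factor $1/m_j$ is the probability that an exponential variable exceeds $\log m_j$.

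Let $\Lambda$ be the maximum of $K$ independent $\mathrm{Exp}(1)$ variables. It has distribution function $(1-e^{-x})^K$, mean $H_K$, and variance $\sum_{k\le K}k^{-2}\le H_K^2$.

**Property 4.1 (Stopped target law).** *The output and round boundaries of TRV have the following joint law. Draw $Y\sim Q$. For a round starting at $s$ in block $b$, draw a fresh copy of $\Lambda$, independent of $Y$. End the round at the first $t>s$ with $\log(Z_t/Z_s)>\Lambda$, or at $t_{b+1}$ if that comes first. In particular, TRV is lossless.*

The proof is in Appendix A.

### 4.2 Upper and lower bounds from records

For $t$ in block $b$, let $M_t=\max_{t_b\le i\le t}Z_i$. Put $\Delta_t=\log(M_t/M_{t-1})$, except that $\Delta_t=0$ at $t_0,\dots,t_B$. For $0<c\le\infty$, define the record sum
$$
\Psi_c=\mathbb E_Q\sum_{t}\min\{\Delta_t,c\}.
$$

**Proposition 4.2 (Record characterization, informal).** *Both $N^*_{K,\gamma}$ and $\mathbb EN_{\rm TRV}$ are within universal constant factors of $B+\Psi_{H_K}/H_K$.*

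Propositions B.1 and B.2 give explicit constants. The truncation is needed because a single arbitrary token can absorb a jump of any size.

### 4.3 Comparison with token verification

For $K=1$ and $\gamma=\infty$, Proposition B.1 gives
$$
\mathbb EN_{\rm TRV}=1+\mathbb E_P\sum_{t=1}^{T-1}(Z_t-M_{t-1})_+ .
$$
By (1), token verification pays for every upward move of the ratio. Trajectory verification pays only for moves above the previous record.

For example, let $p$ be uniform on two tokens and let $q$ have probabilities $(1\pm\delta)/2$. Then $D\le T\delta^2$, and token verification costs $1+(T-1)\delta/2\ge\sqrt{DT}/2$. TRV costs at most $1+D+\log(2+2D)$, whatever the horizon.

## 5 Optimality guarantees

### 5.1 Optimality for each pair of models

**Theorem 5.1 (One draft).** *For every $P$ and $Q$,*
$$
N^*_{1,\infty}=\mathbb E_P\max_{0\le t<T}Z_t,
$$
*and block verification attains this value.*

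Thus state does not help when the draft length is unrestricted. Theorem C.1 also determines $N^*_{1,1}$ exactly and every $N^*_{1,\gamma}$ within a factor $2$.

**Theorem 5.2 (Several drafts, informal).** *For every $P,Q,K,\gamma$,*
$$
\mathbb EN_{\rm TRV}\le 7N^*_{K,\gamma}
\qquad\text{and}\qquad
\mathbb EN_{\rm TRV}\le B+\frac{D+\sqrt{2BD}}{H_K}.
$$

Theorem C.2 gives the full statement.

### 5.2 Optimality among all samplers

A general sampler may use beam search, adaptive trees, sampling without replacement, or backtracking. None of these improves the leading worst-case cost.

**Theorem 5.3 (Minimax cost, informal).** *If each call submits at most $K$ strings, the minimax expected number of calls, over all horizons and all pairs with divergence at most $D$, lies between*
$$
\frac{D}{H_K}\qquad\text{and}\qquad 1+\frac{D+\log(2+2D)}{H_K}.
$$
*If instead each call scores at most $n$ new prefixes and $D\le\kappa T$ with $\kappa\le1/8$, the optimal worst-case number of tokens per call over long horizons is*
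$$
(1+o(1))\,\frac{\log(n\kappa)}{\kappa}\qquad\text{as }n\kappa\to\infty .
$$

Theorem D.1 gives finite-horizon bounds. TRV supplies the upper bound on cost in both settings.

## 6 Examples

**Independent tokens.** Suppose $p\ne q$ do not depend on the prefix, and let $\alpha_k=1-\mathrm{TV}(p^{\otimes k},q^{\otimes k})$. Token verification yields $1/(1-\alpha_1)=\exp(\sum_k\alpha_1^k/k)$ tokens per call. Corollary C.3 shows that the single-draft optimum is
$$
\lim_{T\to\infty}\frac{T}{N^*_{1,\infty}}=\exp\Big(\sum_{k\ge1}\frac{\alpha_k}{k}\Big). \tag{3}
$$

**State helps with short drafts.** Take $T=3$, $K=\gamma=1$, $p=(1/2,1/2)$, and $q=(3/4,1/4)$. Block verification needs a third call exactly when it rejects twice, so it costs $2+1/16$. Theorem C.1 gives $N^*_{1,1}=\mathbb E_P\max\{1+Z_2,Z_1\}=2$.

## 7 Conclusion

The records of the trajectory likelihood ratio govern the cost of lossless speculative decoding. They give the exact optimum for one unrestricted draft and the sharp worst-case gain $H_K$ from $K$ drafts. For $K>1$ or intermediate draft lengths, we determine the optimum of an individual instance only up to a constant factor. The results count target calls. They do not model drafting time, and we report no wall-clock experiments.

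## A The stopping representation

**Lemma A.1 (One candidate).** *Condition on the committed prefix. Let $Y$ be a target continuation of length $\ell+1$, and define along it*
$$
\sigma(\lambda)=\min\big(\{1\le j\le\ell:\log z_j>\lambda\}\cup\{\ell+1\}\big).
$$
*The candidate and level of one draft have the law of $(Y_{\le\sigma(L)},L)$, where $L\sim\mathrm{Exp}(1)$ is independent of $Y$.*

*Proof.* In this proof $P$ and $Q$ denote continuation probabilities, and $X$ is the draft. For $j<\ell$,
$$
\mathbb E_P[w_{j+1}\mid X_{\le j}]=\sum_v\min\{p_j(v),w_jq_j(v)\}=w_j-r_j .
$$
We claim that $\Pr(\tau\ge j\mid X_{\le j})=w_j$. This holds at $j=\ell$. If it holds at $j+1$, then $\Pr(\tau>j\mid X_{\le j})=w_j-r_j$. Given $X_{\le j}$, coin $j$ is independent of this event. Hence
$$
\Pr(\tau=j\mid X_{\le j})=(1-w_j+r_j)h_j=r_j,
$$
which completes the backward induction.

A string $y$ of length $j+1\le\ell$ is therefore the candidate with probability
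$$
P(y_{\le j})\big(w_jq_j(y_{j+1})-p_j(y_{j+1})\big)_+
=Q(y)\Big(\frac1{m_j}-\frac1{z_{j+1}}\Big)_+
=Q(y)\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big).
$$
A string of length $\ell+1$ is the candidate with probability $Q(y)/m_\ell$. In both cases the factor multiplying $Q(y)$ is the length of the interval $I(y)$ in (2).

So the candidate and $U$ have joint density $Q(y)\mathbf 1\{u\in I(y)\}$. Finally, $u\in I(y)$ holds exactly when $\sigma(-\log u)=|y|$ along $y$. The pair $(Y_{\le\sigma(L)},e^{-L})$ therefore has the same density. ∎

**Proof of Property 4.1.** By Lemma A.1, the $K$ levels in a round are independent exponentials, whatever the past. Given these levels, each candidate is a target continuation stopped at its own level. Selection depends only on the levels, so the selected candidate is a target continuation stopped at their maximum.

We may thus draw the maximum levels of all rounds in advance. Given them, each $y\in\mathcal V^T$ determines its own round boundaries. The probability of producing $y$ is the product of the conditional target probabilities of its segments, which is $Q(y)$. Hence the output has law $Q$ and is independent of the levels. ∎

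## B Record bounds

We use Ville's inequality: a nonnegative martingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

**Proposition B.1 (Upper bounds).** *Let $\mu_c=\mathbb E\min\{\Lambda,c\}$. For $0<c\le\infty$,*
$$
\mathbb EN_{\rm TRV}\le B+\Psi_c/\mu_c . \tag{4}
$$
*For $K=1$,*
$$
\mathbb EN_{\rm TRV}=\sum_{b<B}\mathbb E_PM_{e_b}. \tag{5}
$$
*Moreover,*
$$
\Psi_\infty\le D+\min\big\{\sqrt{2BD},\ B\log(2+2D/B)\big\}. \tag{6}
$$

*Proof.* Use Property 4.1 and condition on $Y$. Every round starts at a position with $Z_s=M_s$. This is clear at the start of a block, and it is preserved by each first crossing of a nonnegative level.

*Proof of (4).* Fix a block and let $g=\sum_t\min\{\Delta_t,c\}$, summed over that block. A round from $s$ to $t\le e_b$ with level $\Lambda$ satisfies
$$
\sum_{s<i\le t}\Delta_i=\log(Z_t/Z_s)>\Lambda .
$$
It therefore contributes at least $\Lambda'=\min\{\Lambda,c\}$ to $g$. All rounds of the block but the last are of this kind. The number of rounds in the block is thus at most
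$$
\nu=\min\{j:\Lambda'_1+\dots+\Lambda'_j>g\}.
$$
Given $\Lambda>x$, the excess $\Lambda-x$ is a maximum of at most $K$ independent exponentials, by memorylessness. Hence $\mathbb E[\Lambda'-x\mid\Lambda'>x]\le\mu_c$ for $0\le x<c$. The expected overshoot at $\nu$ is consequently at most $\mu_c$, and Wald's identity gives $\mu_c\mathbb E\nu\le g+\mu_c$. Sum over blocks and average over $Y$.

*Proof of (5).* Let $t_b<t\le e_b$. Condition also on the boundaries before $t$, the last of which is $s$. The current level is known only to be at least $\log(M_{t-1}/Z_s)$. Its excess over that value is $\mathrm{Exp}(1)$, so a round starts at $t$ with probability $1-e^{-\Delta_t}$.

Since $Z_t=M_t$ whenever $\Delta_t>0$, changing measure gives
$$
\mathbb E_Q[1-e^{-\Delta_t}]=\mathbb E_P\big[Z_t(1-M_{t-1}/M_t)\big]=\mathbb E_P[M_t-M_{t-1}].
$$
Telescoping and using $\mathbb E_PZ_{t_b}=1$, we obtain
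$$
1+\sum_{t_b<t\le e_b}\mathbb E_Q[1-e^{-\Delta_t}]=\mathbb E_PM_{e_b}. \tag{7}
$$
The left side is the expected number of rounds in the block.

*Proof of (6).* Put $g_b=\mathbb E_Q\log(M_{e_b}/Z_{t_b})$ and $D_b=\mathbb E_Q\log(Z_{e_b}/Z_{t_b})$. Then $\sum_bg_b=\Psi_\infty$, and the chain rule gives $\sum_bD_b\le D$. By Jensen's inequality, a change of measure, and (7),
$$
g_b-D_b\le\log\mathbb E_Q[M_{e_b}/Z_{e_b}]=\log\mathbb E_PM_{e_b}\le\log(1+g_b).
$$
The function $g-\log(1+g)$ is convex and increasing for $g\ge0$. So $\bar g=\Psi_\infty/B$ and $d=D/B$ satisfy $\bar g-\log(1+\bar g)\le d$.

Because $e^{\sqrt{2d}}\ge1+\sqrt{2d}+d$, this implies $\bar g\le d+\sqrt{2d}\le1+2d$. Substituting the last bound into the logarithm gives $\bar g\le d+\log(2+2d)$. ∎

Call $I\subseteq\{0,\dots,T-1\}$ *separated* if its distinct elements differ by more than $\gamma$. Define
$$
W_\gamma=\mathbb E_P\max_{I\text{ separated}}\ \sum_{t\in I}Z_t .
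$$

**Proposition B.2 (Lower bounds).** *Every lossless $(K,\gamma)$-decoder satisfies $N\ge B$ and, for finite $c>0$,*
$$
\Psi_c\le(2H_K+c)\,\mathbb EN. \tag{8}
$$
*If $B=1$, the factor improves to $H_K+c$. If $K=1$, then $\mathbb EN\ge W_\gamma$.*

*Proof.* We may assume $\mathbb EN<\infty$. A round commits at most $\gamma+1$ tokens, so $N\ge B$.

*Proof of (8).* The output has law $Q$, so $\Psi_c$ is the expected sum of $\min\{\Delta_t,c\}$ along it. Consider a round starting at $s$ in block $b$. Its arbitrary token contributes at most $c$.

Its accepted draft tokens lie in blocks $b$ and $b+1$. Since $M_s\ge Z_s$, their contributions in these two blocks are at most, respectively,
$$
\log\max_{t\ge s}\frac{Z_t}{Z_s}
\qquad\text{and}\qquad
\log\max_{t\ge t_{b+1}}\frac{Z_t}{Z_{t_{b+1}}}.
$$
The maxima run along the whole selected draft. The second term is absent if the draft does not reach block $b+1$, and in particular if $B=1$.

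Given the past, either quantity exceeds $x$ on a fixed draft with probability at most $e^{-x}$, by Ville's inequality. The drafts are independent, so its maximum over the $K$ drafts is stochastically at most $\Lambda$. A round thus contributes at most $2H_K+c$ in conditional expectation, or $H_K+c$ if $B=1$. Whether a round occurs is determined by its past, so summing over rounds proves both bounds.

*Proof that $\mathbb EN\ge W_\gamma$.* Let $n(x)$ be the expected number of rounds started with committed prefix $x$. Along a string $y$, put $a_s=n(y_{\le s})/P(y_{\le s})$. Then
$$
\mathbb EN=\mathbb E_P\sum_{s<T}a_s .
$$
Fix $t<T$, and suppose the output begins with $y_{\le t}$. The round that commits token $t+1$ starts from some $y_{\le s}$ with $(t-\gamma)_+\le s\le t$. Only its last token can be arbitrary, so its draft begins with $y_{s+1:t}$.

Drafts are fresh, so for each $s$ the expected number of rounds with this start and such a draft is
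$$
n(y_{\le s})\,\frac{P(y_{\le t})}{P(y_{\le s})}=a_sP(y_{\le t}).
$$
The output begins with $y_{\le t}$ with probability $Q(y_{\le t})$. A union bound, divided by $P(y_{\le t})$, gives
$$
Z_t\le\sum_{s=(t-\gamma)_+}^{t}a_s\qquad\text{for every }y\text{ and }t<T.
$$
For $t$ in a separated set these windows are disjoint. Hence $\sum_{t\in I}Z_t\le\sum_{s<T}a_s$. Maximize over $I$ and take expectations under $P$. ∎

## C Instance optimality

**Theorem C.1 (One draft).** *For $K=1$ and every $P,Q,\gamma$,*
$$
W_\gamma\le N^*_{1,\gamma}\le\mathbb EN_{\rm TRV}\le2W_\gamma .
$$
*For $\gamma=\infty$, TRV attains $W_\infty=\mathbb E_P\max_{t<T}Z_t$. For $\gamma=1$, a decoder using only the probabilities returned by its calls attains $W_1$.*

*Proof.* The lower bound is in Proposition B.2. Choose a maximizer of $Z_t$ in each block. The maximizers in even blocks form a separated set, as do those in odd blocks. So (5) is at most $2W_\gamma$. For $\gamma=\infty$ there is one block, and (5) equals $W_\infty$.

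For $\gamma=1$, define along every string
$$
a_0=1,\qquad a_{t+1}=(Z_{t+1}-a_t)_+ .
$$
Consider the following decoder.

- In a round starting at $t\le T-2$, accept the draft token with probability $\min\{1,Z_{t+1}/a_t\}$.
- Whether or not it is accepted, append one more token. After a prefix $x$ of length $i\le T-2$, draw this token $v$ proportionally to $p(v\mid x)a_{i+1}(xv)$. After a prefix of length $T-1$, draw it from $q$.

We show by induction that, for each $x$ of length $t<T$, the output begins with $x$ with probability $Q(x)$ and a round starts at $x$ with probability $P(x)a_t(x)$. Both statements hold at $t=0$.

Assume them at $t\le T-2$. The string $xv$ is reached by accepting $v$ with probability
$$
P(xv)\min\{a_t(x),Z(xv)\}=Q(xv)-P(xv)a_{t+1}(xv).
$$
Summing over $v$ and subtracting from $Q(x)$ shows that the extra token is drawn after $x$ with probability $\sum_vP(xv)a_{t+1}(xv)$. It therefore produces $xv$ with probability $P(xv)a_{t+1}(xv)$, and exactly then a round starts at $xv$. This proves both statements at $t+1$. It also shows that cases with a zero denominator have probability zero.

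The last token is drawn from $q$, so the decoder is lossless. Its cost is $\mathbb E_PA_{T-1}$, where $A_t=\sum_{s\le t}a_s$. With $A_{-1}=0$, these sums satisfy
$$
A_t=\max\{A_{t-1},\,A_{t-2}+Z_t\}.
$$
This is the recursion for the largest weight of a subset of $\{0,\dots,t\}$ with no two consecutive elements. The cost is therefore $W_1$. ∎

**Theorem C.2 (Several drafts).** *For every $P,Q,K,\gamma$, we have $\mathbb EN_{\rm TRV}\le7N^*_{K,\gamma}$ and*
$$
\mathbb EN_{\rm TRV}\le B+\frac{D+\min\{\sqrt{2BD},\,B\log(2+2D/B)\}}{H_K}. \tag{9}
$$
*If $\gamma=\infty$ and $q(v\mid x)\le e^\lambda p(v\mid x)$ for all $x,v$ and some $\lambda>0$, then*
$$
\mathbb EN_{\rm TRV}\le1+(1+\lambda/H_K)\,N^*_{K,\infty}.
$$

*Proof.* Since $\Lambda$ has mean $H_K$ and variance at most $H_K^2$,
$$
\mu_{H_K}=H_K-\tfrac12\mathbb E|\Lambda-H_K|\ge H_K/2 .
$$
Taking $c=H_K$ in (4) and (8) gives $\mathbb EN_{\rm TRV}\le B+6N^*_{K,\gamma}\le7N^*_{K,\gamma}$.

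Taking $c=\infty$ in (4) and applying (6) gives (9).

In the last case $\Delta_t\le\lambda$, so $\Psi_\infty=\Psi_\lambda\le(H_K+\lambda)N^*_{K,\infty}$ by Proposition B.2. Substitute this into (4) with $c=\infty$. ∎

**Corollary C.3 (Independent tokens).** *Equation (3) holds.*

*Proof.* Under $Q$, the process $S_j=\log Z_j$ is a random walk. Spitzer's identity (Spitzer, 1956) states that, for any random walk with $S_0=0$ and any $0<x<1$,
$$
\sum_{j\ge0}x^j\,\mathbb Ee^{-\max_{i\le j}S_i}=\exp\Big(\sum_{k\ge1}\frac{x^k}{k}\,\mathbb Ee^{-(S_k)_+}\Big).
$$
Here $\mathbb E_Qe^{-(S_k)_+}=\mathbb E_Q\min\{1,1/Z_k\}=\alpha_k$.

By Property 4.1, the round lengths before truncation at $T$ are independent copies of a variable $\sigma$ with $\Pr(\sigma>j)=\mathbb E_Qe^{-\max_{i\le j}S_i}$. Letting $x\uparrow1$ identifies $\mathbb E\sigma$ with the right side of (3). The elementary renewal theorem gives $T/\mathbb EN_{\rm TRV}\to\mathbb E\sigma$, and Theorem C.1 gives $\mathbb EN_{\rm TRV}=N^*_{1,\infty}$. ∎

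## D Hard instances for arbitrary samplers

**Theorem D.1 (Minimax cost).**

*(a) Suppose each call submits at most $K$ strings. On every pair with divergence at most $D$, TRV with $\gamma=\infty$ satisfies*
$$
\mathbb EN\le1+\frac{D+\log(2+2D)}{H_K}.
$$
*For every $D>0$, every $T\ge2D$, and every sampler, some binary pair with divergence $D$ forces*
$$
\mathbb EN\ge\frac{D}{H_K+K\sqrt{2D/T}} .
$$

*(b) Suppose instead that each call scores at most $n$ prefixes not scored before. There are universal constants $C,u_0$ such that the following holds for all $T$, all $0<\kappa\le1/8$, and $u=n\kappa\ge u_0$. With suitable $K,\gamma$, TRV satisfies*
$$
\mathbb EN\le2+\frac{\kappa T}{\log u-C\log\log u}
$$
*on every pair with divergence at most $\kappa T$. For every sampler, some such pair forces*
$$
\mathbb EN\ge\frac{\kappa T}{\log u+C\sqrt{\log u}} .
$$

*Proof.* **Upper bounds.** The bound in (a) is (9) with $B=1$.

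For (b), take $\gamma+1=\lceil\kappa^{-1}\log^2u\rceil$ and $K=\lfloor n/(\gamma+1)\rfloor$. For large $u$ we have $K\ge1$, and a round scores at most $1+K\gamma\le n$ new prefixes. Writing $D=\kappa T$,
$$
H_K\ge\log u-\log(2\log^2u)\ge\tfrac12\log u,\qquad B\le1+D/\log^2u .
$$
Also $\sqrt{2BD}\le\frac12B\log u+D/\log u$. Hence (9) is at most $2+D/H_K+4D/\log^2u$, which gives the claim.

**The hard family.** Let $P$ be uniform on $\{-1,1\}^T$. Give each prefix $x$ of length less than $T$ an independent uniform sign $\xi_x$, and set
$$
q(v\mid x)=(1+\delta\xi_xv)/2 .
$$
For every choice of signs, the divergence per token is
$$
\kappa(\delta)=\sum_{k\ge1}\frac{\delta^{2k}}{2k(2k-1)}\in[\delta^2/2,\ \delta^2].
$$
This increases continuously from $0$ to $\log2$. Choose $\delta\in(0,1)$ with $T\kappa(\delta)=D$, where $D=\kappa T$ in (b). Then $\delta\le\sqrt{2D/T}$.

We bound the cost averaged over the signs, which we may assume finite. Some fixed choice of signs then costs at least this average.

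Call a prefix *revealed* once a call has returned its sign. The revealed set is closed under taking prefixes. Given the sampler's history, the unrevealed signs remain independent and uniform. Call a string *known* if it is empty or is a one-token extension of a revealed prefix. Let $\Phi_i$ be the maximum of $\log Z(x)$ over known strings after $i$ calls, so that $\Phi_0=0$.

Let $x$ be the longest known prefix of the output $Y$. All signs on the path from $x$ to $Y$ are unrevealed. Given the history and $Y$, the ratio $Z(Y)/Z(x)$ therefore has mean $1$. Exactness and Jensen's inequality give
$$
D=\mathbb E\log Z(Y)\le\mathbb E\Phi_N .
$$
Thus, if every call increases $\Phi$ by at most $G$ in conditional expectation, then $\mathbb EN\ge D/G$.

To bound $G$, fix the history and the next call. The newly revealed prefixes form a forest whose roots are already known. For a node $x$ of this forest, let $X(x)$ be $\log Z(x)$ minus its value at the root of the tree containing $x$. One further token adds at most $\delta$, so
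$$
\Phi_{i}-\Phi_{i-1}\le\delta+\max_xX(x). \tag{10}
$$

**At most $K$ strings.** The forest is a union of at most $K$ root-to-leaf paths, and at most $K-1$ of its nodes have two children. For a node $x$ with exactly one child $xv$, put $\eta_x=\xi_xv$. These are independent uniform signs.

Along path $k$, form the partial products of $1+\delta\eta_x$, skipping the nodes with two children. Let $V_k\ge1$ be the largest partial product, including the empty one. Each skipped factor is at most $e^\delta$, so
$$
\max_xX(x)\le(K-1)\delta+\max_k\log V_k .
$$
Ville's inequality gives $\Pr(\log V_k\le z)\ge1-e^{-z}$ for $z\ge0$.

Each event $\{\log V_k\le z\}$ is decreasing in the signs $\eta$. Harris's inequality (Harris, 1960) states that an intersection of decreasing events in independent variables has probability at least the product of their probabilities. Hence
$$
\Pr\big(\max_k\log V_k\le z\big)\ge(1-e^{-z})^K .
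$$
This maximum has mean at most $H_K$. By (10) we may take $G=H_K+K\delta$, which proves (a).

**At most $n$ new prefixes.** Here $\delta^2\le2\kappa\le1/4$. For $z=\pm1$, write $\log(1+\delta z)=\alpha z-\beta$, where $0\le\alpha\le2\delta$ and $0\le\beta\le\delta^2$.

Traverse each tree depth first, listing a node at every visit and returning to the root. Concatenate these lists as $x_0,\dots,x_m$, with $m<2n$, and put $X_i=X(x_i)$.

For $i<j$, the difference $X_j-X_i$ is a signed sum of one-token log-ratios over at most $j-i$ distinct edges. Each sign $\xi_x$ appears on at most two edges. The difference therefore has mean at most $\delta^2(j-i)$. Its centered part is a sum of independent signs whose squared coefficients total at most $8\delta^2(j-i)$.

Choose the integer $R$ with $2^R\le\delta^{-2}<2^{R+1}$, so that $2n/2^R\le8u$. At most $1+8u$ indices are multiples of $2^R$. Since $\mathbb Ee^{X_i}=1$, Jensen's inequality bounds the expected maximum of $X_i$ over these indices by $\log(1+8u)$.

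Every other index is reached from one of these by at most one aligned dyadic step of each length $2^{R-k}$, for $1\le k\le R$. There are at most $8u\,2^k$ steps of that length. The increment of $X$ over each has mean at most $2^{-k}$ and sub-Gaussian variance proxy at most $8\cdot2^{-k}$.

For $J$ centered sub-Gaussian variables with proxy $s^2$, the positive part of their maximum has mean at most $\sqrt{2s^2\log(1+J)}$. Consequently,
$$
\mathbb E\max_iX_i\le\log(1+8u)+\sum_{k\ge1}\Big(2^{-k}+4\cdot2^{-k/2}\sqrt{\log(1+8u\,2^k)}\Big)
\le\log u+C'\sqrt{\log u}
$$
for a universal constant $C'$. By (10) we may take $G=\log u+C\sqrt{\log u}$, which proves (b). ∎
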